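# Sharp error bounds for Metropolis chains with proposals rounded to a grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the worst-case bias of a random walk Metropolis chain with step size $h$ whose proposals are rounded to the nearest point of an arbitrary grid. The critical mesh is $h^{7/6}$ in dimension one and $h^{5/4}$ in every higher dimension, whereas general perturbation bounds require a mesh below $h^2$. Below the critical mesh, every grid recovers the target as $h\to0$. Above it, suitable grids produce any prescribed distribution.

**Keywords:** Markov chain Monte Carlo, perturbation bounds, rounding, Poisson equation, Wasserstein metric.

When each evaluation of a posterior density requires a large matrix decomposition, it is attractive to confine a Markov chain to finitely many points and store the decompositions. Johndrow and Mattingly [5, Section 5] analyze such a scheme for Gaussian process models. A wrapped Gaussian proposal is moved to the closest grid point and is then accepted or rejected using the original Metropolis ratio. They note that their one-step estimate applies to any grid of mesh $\epsilon$. On an irregular grid, however, the rounded proposal is not symmetric, and the invariant measure is unknown. We ask how fine the grid must be in comparison with the step size $h$.

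There are two natural guesses. The one-step error is of order $\epsilon$ and the chain relaxes at rate $h^2$, so perturbation theory suggests $\epsilon\ll h^2$. One might instead hope that it is enough to resolve the proposal, so that $\epsilon\ll h$ suffices. Neither guess is right. For every smooth positive target on the $d$-dimensional torus, the largest Wasserstein bias over grids of mesh $\epsilon$ is of order

$$\epsilon+\frac{\epsilon^2}{h^2}+\frac{\epsilon^6}{h^7}\quad(d=1),\qquad\qquad \epsilon+\frac{\epsilon^2}{h^2}+\frac{\epsilon^4}{h^5}\quad(d\ge2),$$

until it reaches order one. We also bound the error of finite time averages from any starting point. Nothing is assumed about the shapes or relative sizes of the cells.

The exponents arise as follows. The error of nearest-point rounding is the gradient of half the squared distance to the grid, so by itself it creates no net drift. But rounding also modulates the stationary density on the scale $h$, by a relative amount $(\epsilon/h)^2$. The gradient can correlate with this modulation, giving a drift of $h(\epsilon/h)^4$ per step. In one dimension that correlation is again a gradient, and a drift first appears at order $h(\epsilon/h)^6$. These drifts compete with the pull of the target, which is of order $h^2$.

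Roundoff in Markov chains was studied in [9, 1]. The Wasserstein bounds of [5, 10], surveyed in [11], divide the one-step error by a contraction rate and give at best $\epsilon/h^2$ here. Lin, Smith and Zhao [6] show that certain Gibbs samplers tolerate errors up to the square root of the relaxation rate. The corresponding condition here would be $\epsilon\ll h$, which we show to be insufficient. Zhang, Wilson and De Sa [13] obtain an error term of order $\epsilon/h$ for Langevin samplers, using unbiased stochastic rounding on a uniform grid. Pagès and Sagna [8] add up the one-step errors of Euler schemes with nearest-point rounding. The second-order cubature bounds recalled there require each grid point to be the centroid of its cell. Sufficient conditions for other chains on uneven partitions to have Brownian limits appear in [4].

We have not found the exponents above in earlier work. Our use of the Poisson equation follows [3, 7, 5]. The lower bounds borrow from Büttiker's ratchet [2] the idea of modulating two coefficients out of phase. We treat only a fixed $C^2$ target on the torus, and our constants depend on it.

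## 1. Bounds for rounded chains

### 1.1. The exact and rounded kernels

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$. We identify functions and sets on $\mathbb T$ with periodic ones on $\mathbb R^d$. The following is in force throughout.

**Assumption 1.1.** The target $\mu$ has density proportional to $e^{-U}$, with $U\in C^2(\mathbb T)$.

Let $h\in(0,1]$, let $\xi$ be a standard Gaussian vector, and put $\alpha(x,y)=1\wedge e^{U(x)-U(y)}$. The exact kernel $\mathcal P$ proposes $y=x+h\xi$ and accepts it with probability $\alpha(x,y)$.

A *grid* is a finite nonempty set $\Theta\subset\mathbb T$, and its *mesh* is $\sup_y\operatorname{dist}(y,\Theta)$. Let $r(y)$ be the point of $\Theta$ closest to $y$, which is unique for almost every $y$. The rounded kernel $\mathcal P_\Theta$ proposes $y=r(x+h\xi)$ and accepts it with probability $\alpha(x,y)$. Its transition probabilities on $\Theta$ are positive, so it has a unique invariant measure $\mu_\Theta$.

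Write $W$ for the 1-Wasserstein distance on $\mathbb T$, and set

$$\kappa=\begin{cases}6,&d=1,\\4,&d\ge2,\end{cases}\qquad \delta=\delta(\epsilon,h)=1\wedge\Big(\epsilon+\frac{\epsilon^2}{h^2}+\frac{\epsilon^\kappa}{h^{\kappa+1}}\Big).$$

### 1.2. Main approximation results

**Theorem 1.2.** *There is $C$, depending only on $d$ and $\|U\|_{C^2}$, such that $W(\mu_\Theta,\mu)\le C\delta$ for every grid of mesh at most $\epsilon$. Moreover, if $(X_k)$ has kernel $\mathcal P_\Theta$ and starts anywhere in $\Theta$, then for every 1-Lipschitz $\varphi$ and $n\ge1$,*

$$\mathbf E\Big(\frac1n\sum_{k=0}^{n-1}\varphi(X_k)-\mu\varphi\Big)^2\le C\Big(\delta^2+\frac1{nh^2}\Big).$$

The bias bound is sharp for each target, over the whole range of parameters.

**Theorem 1.3.** *There is $c=c(d,U)>0$ such that, for all $\epsilon>0$ and $h\in(0,1]$,*

$$E(\epsilon,h):=\sup\{W(\mu_\Theta,\mu):\Theta\text{ has mesh at most }\epsilon\}\ge c\,\delta(\epsilon,h).$$

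Above the critical mesh, the target places no constraint on the limit. This also holds for the *rounded Langevin chain* $X_{k+1}=r\big(X_k-\frac{h^2}2\nabla U(X_k)+h\xi_{k+1}\big)$.

**Theorem 1.4.** *Let $h_n\to0$. The following hold for the invariant measures of both the rounded Metropolis chain and the rounded Langevin chain.*

1. *If $\epsilon_n/h_n^{1+1/\kappa}\to0$, they converge weakly to $\mu$ for every choice of grids of mesh at most $\epsilon_n$.*
2. *If $\epsilon_n/h_n^{1+1/\kappa}\to\infty$, then for every probability measure $\lambda$ on $\mathbb T$ there are grids of mesh at most $\epsilon_n$ for which they converge weakly to $\lambda$.*

**Remark 1.5.** No argument using only $|r(y)-y|\le\epsilon$ can improve on $\epsilon/h^2$. Take $d=1$, $U=0$ and an equally spaced grid through $0$ with gap $\epsilon\le h$, and let $r$ round toward $0$ on $(-\pi,\pi)$. Then $\cos r(y)-\cos y\ge0$. Its expectation at $y=\theta+h\xi$ is at least $c\epsilon$ for grid points $\theta\in I=[\pi/3,2\pi/3]$. An invariant measure $\nu$ therefore satisfies $(1-e^{-h^2/2})\nu(\cos)\ge c\epsilon\,\nu(I)$, which forces $W(\nu,\mu)\ge c'(1\wedge\epsilon/h^2)$.

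**Remark 1.6.** The drift can be avoided in two ways. On a cubic lattice the rounded proposal is symmetric, so $\mu_\Theta\propto e^{-U}$ on $\Theta$ and the bias is $O(\epsilon)$. On any grid, one can keep the unrounded state and round only the argument of $U$, as is done for Langevin samplers in [13]. This gives a Metropolis chain for $e^{-U\circ r}$, again with bias $O(\epsilon)$.

## 2. Basic estimates

### 2.1. Scaling and notation

From now on we measure length in units of $h$. The state space becomes $\mathbb T_h=h^{-1}\mathbb T$, the unrounded proposal is $x+\xi$, and the mesh is at most $\eta=\epsilon/h$. In these units $U$ has bounded oscillation and $\|\nabla^jU\|_\infty\le Ch^j$ for $j=1,2$. The test functions defining $W$ become $h$-Lipschitz.

Constants depend only on $d$ and the original $C^2$ norm of $U$, unless we say otherwise. We assume $\eta\le\eta_0$ for a small constant $\eta_0\le1$, since Theorem 1.2 is otherwise trivial.

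Put $s(y)=y-r(y)$ and $\psi(y)=\frac12\operatorname{dist}(y,\Theta)^2$. The function $\psi$ is Lipschitz, including across cell boundaries, and almost everywhere

$$s=\nabla\psi,\qquad \psi=\tfrac12|s|^2,\qquad |s|\le\eta. \tag{2.1}$$

Let $q_t$ be the $\mathrm N(0,tI)$ density, $Qf=q_1*f$, and $\beta=1-\alpha$. Convolutions are over $\mathbb R^d$. An integral written without a differential is over $\mathbb T_h$, with Lebesgue measure normalized to mass one.

### 2.2. The Poisson equation and the effect of rejections

The next two lemmas are proved in the Appendix.

**Lemma 2.1.** *If $\varphi$ is $h$-Lipschitz and $\mu\varphi=0$, then $(I-\mathcal P)g=h^2\varphi$ has a solution $g=g_1+g_2$, with $g_1$ smooth and*

$$\|\nabla g_1\|_\infty\le Ch,\qquad\|\nabla^2g_1\|_\infty\le Ch^2,\qquad\operatorname{Lip}(g_2)\le Ch^3.$$

*Conversely, if $\|\nabla^jg\|_\infty\le h^j$ for $j=1,2,3$, then $h^{-2}(I-\mathcal P)g$ is $Ch$-Lipschitz.*

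**Lemma 2.2.** *For smooth $g$,*

$$\|(\mathcal P_\Theta-\mathcal P)g-Q(g\circ r-g)\|_\infty\le C\eta^2h\,(\|\nabla g\|_\infty+\|\nabla^2g\|_\infty).$$

## 3. The drift produced by rounding

In this section $\nu$ is either the invariant measure of one of the two rounded chains, or an occupation measure $n^{-1}\sum_{k<n}\mathcal P_\Theta^k(\theta_0,\cdot)$ with $n\ge h^{-2}$. Let $\theta\sim\nu$ be independent of $\xi$. We work with the smooth density $u$ of $\theta+\xi$, so that $\nu(Qf)=\int uf$.

### 3.1. Basic regularity results

Let $\|\cdot\|$ be the $L^{d+1}$ norm and $\|\cdot\|_*$ the dual $L^{(d+1)/d}$ norm. Put

$$N=\|u\|_*\ge1,\qquad F^\sharp(x)=\sup_{|z|\le2}|F(x+z)|,\qquad[\![F]\!]=\|F^\sharp\|.$$

For a fixed Schwartz function $k$, Young's inequality gives $[\![k*F]\!]\le C_k\|F\|$. For smooth $f$, define

$$R(f)=\int u\,(f\circ r-f),\qquad B(f)=\int u\,(f\circ r)-\nu f,\qquad T(f)=\int\psi\,\nabla u\cdot\nabla f.$$

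Expand $f(y-s(y))$ by Taylor's formula and integrate the linear term by parts, using (2.1). With $A=\psi I+\frac12s\otimes s$, this gives

$$R(f)=T(f)+O(\eta^2N[\![\nabla^2f]\!]), \tag{3.1}$$

$$R(f)=T(f)+\int u\,A:\nabla^2f+O(\eta^3N[\![\nabla^3f]\!]). \tag{3.2}$$

The following is the only property of $\nu$ used in this section.

**Lemma 3.1.** *For smooth $f$, $|B(f)|\le ChN[\![\nabla f]\!]$.*

*Proof.* Write $D=f(r(\theta+\xi))-f(\theta)$, so that $B(f)=\mathbf ED$. If $\widetilde{\mathcal P}$ is the kernel of either chain, then

$$\nu(\widetilde{\mathcal P}-I)f=B(f)-\mathbf E[\tilde\beta D]. \tag{3.3}$$

Here $\tilde\beta=\beta(\theta,r(\theta+\xi))$ for Metropolis. For Langevin, a Gaussian change of measure gives $\tilde\beta=1-\exp(-\frac12\nabla U(\theta)\cdot\xi-\frac18|\nabla U(\theta)|^2)$. In both cases $|\tilde\beta|\le Che^{C|\xi|}$.

Since $|s|\le1$, for every $|z|\le1$ we have

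$$|D|\le(1+|\xi|)\int_0^1(\nabla f)^\sharp(\theta+z+t\xi)\,dt.$$

Integrate against $q_1(z)\,dz$ on the unit ball and against $\nu(d\theta)$. For fixed $\xi$, Hölder's inequality bounds the $\theta$-expectation of $|D|$ by $C(1+|\xi|)N[\![\nabla f]\!]$. This controls the last term of (3.3).

The left side of (3.3) vanishes for an invariant measure. For an occupation measure its absolute value is at most $\operatorname{osc}(f)/n$. Morrey's inequality on $\mathbb T$ gives $\operatorname{osc}(f)\le Ch^{-1}\|\nabla f\|$, and $n\ge h^{-2}$. ∎

Let $G$ be the even Schwartz function with Fourier transform $\widehat G(k)=|k|^2/(e^{|k|^2/2}-1)$, so that $\widehat G(0)=2$. On functions of mean zero, set

$$SF=\sum_{n\ge1}Q^nF=-\Delta^{-1}(G*F).$$

Since $R(f)-B(f)=\nu(I-Q)f$, we have

$$\int uF=R(SF)-B(SF). \tag{3.4}$$

The operator $\nabla^2\Delta^{-1}$ is bounded on the mean-zero functions in $L^p$ of a torus for $1<p<\infty$ (see [12, Chapters VI–VII]). By scaling, its norm does not depend on $h$. Hence $[\![\nabla^2SF]\!]\le C\|F\|$. For a vector field $V$, put $f_V=-S\operatorname{div}V$. Then

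$$\int\nabla u\cdot V=R(f_V)-B(f_V),\qquad[\![\nabla^jf_V]\!]\le C_j\|V\|\quad(j\ge1). \tag{3.5}$$

By density, (3.5) holds for all $V\in L^{d+1}$.

**Lemma 3.2.** $\|\nabla u\|_*\le C(\eta^2+h)N$.

*Proof.* By (3.5), (3.1), Lemma 3.1 and duality, $\|\nabla u\|_*\le C\eta^2\|\nabla u\|_*+C(\eta^2+h)N$. For small $\eta_0$ the first term can be absorbed. ∎

### 3.2. The effective drift

We define a vector field $b$ that depends only on the grid. For $d=1$, let

$$b=\tfrac13\psi^2\Psi'''-6\psi\Psi\Psi',\qquad\Psi=G*\psi. \tag{3.6}$$

For $d\ge2$, let

$$b_l=\sum_{i,j}A_{ij}\,(K_{ijl}*\psi),\qquad K_{ijl}=-\sum_{n\ge1}\partial_i\partial_j\partial_lq_n. \tag{3.7}$$

Gaussian scaling gives $\int_{\mathbb R^d}(1+|z|^{1/2})|K(z)|\,dz\le C\sum_nn^{-5/4}<\infty$. In both cases $|b|\le C\eta^\kappa$.

**Proposition 3.3.** *For smooth $g$,*

$$|T(g)|\le CN\{\eta^4\|\nabla^2g\|+(\eta^\kappa+\eta^2h)\|\nabla g\|\}. \tag{3.8}$$

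*If $\|\nabla^jg\|_\infty\le h^j$ for $j=1,2$, then*

$$\Big|T(g)-\int u\,b\cdot\nabla g\Big|\le CNh\{\eta^\kappa(\eta+h^{1/2})+\eta^2h\}. \tag{3.9}$$

*Proof.* First suppose $d\ge2$. Then (3.8) follows from Lemma 3.2. For (3.9), take $V=\psi\nabla g$ in (3.5). We have $\|V\|\le\eta^2h$ and $\partial_i\partial_jf_V=\sum_lK_{ijl}*V_l$. By (3.2) and Lemmas 3.1 and 3.2,

$$T(g)=\sum_{i,j,l}\int uA_{ij}\,K_{ijl}*(\psi\,\partial_lg)+O\big((\eta^3+h)N\eta^2h\big).$$

Since $|\nabla g(x-z)-\nabla g(x)|\le Ch^{3/2}|z|^{1/2}$, moving $\partial_lg$ outside the convolution costs $O(\eta^4h^{3/2})$. This proves (3.9).

Now suppose $d=1$, so that both norms are the $L^2$ norm. By (2.1),

$$s=\psi',\qquad s^2=2\psi,\qquad s^3=(\psi^2)',\qquad s^4=4\psi^2.$$

Expanding to fourth order and integrating the odd terms by parts gives

$$R(f)=\int\psi u'f'+2\int\psi uf''+\frac16\int\psi^2u'f'''+\frac13\int\psi^2uf''''+O(\eta^5N[\![f^{(5)}]\!]).$$

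Take $f=f_V$, for which $f'=G*V-2\int V$, and put $J=\int\psi u'$. Using (3.5) and Lemmas 3.1 and 3.2, we obtain

$$\begin{aligned}\int u'V={}&\int\psi u'(G*V)-2J\int V+2\int\psi u\,(G'*V)\\&+\frac13\int\psi^2u\,(G'''*V)+O\big((\eta^5+h)N\|V\|\big).\end{aligned}\tag{3.10}$$

For Schwartz $k$, the inequality $\|w(\cdot-z)-w\|\le|z|\,\|w'\|$ implies

$$\|k*(\psi w)-w\,(k*\psi)\|\le C_k\eta^2\|w'\|. \tag{3.11}$$

All terms on the right of (3.10) except the third are $O((\eta^4+h)N\|V\|)$. Duality, the oddness of $G'$, and (3.11) with $w=u$ therefore give

$$\|u'+2u\Psi'\|\le C(\eta^4+h)N. \tag{3.12}$$

The leading drift is thus $-2\psi\Psi'$, and this is a derivative. Indeed, define the periodic function

$$Z(x)=-\frac12\int_{\mathbb R}G'(z)\int_0^z\psi(x+t)\psi(x+t-z)\,dt\,dz.$$

Then $|Z|\le C\eta^4$, and because $G'$ is odd,

$$Z'(x)=\frac12\int_{\mathbb R}G'(z)\,\psi(x)\{\psi(x-z)-\psi(x+z)\}\,dz=\psi(x)\Psi'(x).$$

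By (3.12) and Lemma 3.2,

$$J=2\int u'Z+O\big((\eta^6+\eta^2h)N\big)=O\big((\eta^6+\eta^2h)N\big).$$

Write $\approx$ for equality up to $CN\{\eta^4\|g''\|+(\eta^7+\eta^2h)\|g'\|\}$. Apply (3.10) with $V=\psi g'$, and (3.11) with $w=g'$. We find

$$\begin{aligned}T(g)&\approx\int\psi\Psi u'g'+2\int Z'ug'+\frac13\int\psi^2\Psi'''ug'\\&\approx\int(\psi\Psi-2Z)u'g'+\frac13\int\psi^2\Psi'''ug'\\&\approx\int\Big(-2\psi\Psi\Psi'+4Z\Psi'+\frac13\psi^2\Psi'''\Big)ug'.\end{aligned}$$

The second line is an integration by parts, and the third uses (3.12). Finally, $Z\Psi'=(Z\Psi)'-\psi\Psi\Psi'$, and another integration by parts gives $\int(Z\Psi)'ug'\approx0$. Hence $T(g)\approx\int ubg'$, which implies both (3.8) and (3.9). ∎

**Corollary 3.4.** *If $\eta^\kappa\le\Lambda h$, then $N\le C_\Lambda$.*

*Proof.* For smooth $F$, let $f=S(I-Q^n)F$. Up to an additive constant, $f=\sum_{j=1}^nQ^jF$. Thus $[\![\nabla f]\!]\le C\sqrt n\|F\|$ and $[\![\nabla^2f]\!]\le C\|F\|$. By (3.4), (3.1), (3.8) and Lemma 3.1,

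$$\|u-Q^nu\|_*\le C\{\eta^2+(\Lambda+1)h\sqrt n\}N.$$

Take $n=\lfloor\tau/h^2\rfloor$. For small $\eta_0$ and small $\tau=\tau(\Lambda)$, the right side is at most $N/2$. On the original torus, $Q^nu$ is a mixture of wrapped Gaussian densities of variance $(n+1)h^2\ge\tau$. It is therefore bounded by a constant depending only on $\tau$ and $d$. ∎

## 4. Application to time averages

*Proof of Theorem 1.2.* We may assume $\delta<1$, so that $\eta^\kappa\le h$ and $N\le C$. Center $\varphi$ so that $\mu\varphi=0$, and take $g$ from Lemma 2.1. For an occupation measure $\nu$ with $n\ge h^{-2}$,

$$h^2\nu\varphi=\nu(\mathcal P_\Theta-\mathcal P)g+O(1/n),$$

because $\operatorname{osc}(g)\le C$. Rounding $y$ changes $\alpha(x,y)(g_2(y)-g_2(x))$ by at most $C\eta h^3(1+|y-x|)$. So $g_2$ contributes $O(\epsilon h^2)$. By Lemma 2.2, (3.1) and (3.8), the contribution of $g_1$ is

$$R(g_1)+O(\eta^2h^2)=O(\eta^2h^2+\eta^\kappa h).$$

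Consequently $\varphi_n=\sum_{k<n}\mathcal P_\Theta^k\varphi$ satisfies

$$\sup_\Theta|\varphi_n|\le C(n\delta+h^{-2}). \tag{4.1}$$

This is trivially true for $n<h^{-2}$ as well. Dividing by $n$ and letting $n\to\infty$ proves the bias bound.

For the second assertion, put $m=\lceil1/(\delta h^2)\rceil$ and $w=m^{-1}\sum_{j=0}^{m-1}\varphi_j$. By (4.1), on $\Theta$ we have

$$|w|\le Ch^{-2},\qquad(I-\mathcal P_\Theta)w=\varphi-\varphi_m/m=\varphi+O(\delta).$$

Hence

$$\sum_{k<n}\varphi(X_k)=w(X_0)-w(X_n)+\mathcal M_n+O(n\delta),$$

where $\mathcal M_n$ is the martingale with increments $w(X_{k+1})-\mathcal P_\Theta w(X_k)$. Since $|w^2-(\mathcal P_\Theta w)^2|\le Ch^{-2}$,

$$\mathbf E\mathcal M_n^2=\sum_{k<n}\mathbf E\big[w(X_{k+1})^2-(\mathcal P_\Theta w)(X_k)^2\big]\le C(h^{-4}+nh^{-2}).$$

This proves the claim for $nh^2\ge1$. For smaller $n$ it follows from $|\varphi|\le C$. ∎

## 5. Application to irregular grids

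We now work along sequences with $h\to0$, $\eta\to0$ and $\eta^\kappa/h$ bounded, and we take $\nu$ invariant. By Corollary 3.4, $N$ is bounded. For a function $f$ on $\mathbb T$, write $f_h(x)=f(hx)$.

### 5.1. Achieving a prescribed drift

Let $\Phi$ be a uniformly bounded sequence of functions on $\mathbb T_h$, and let $\bar\Phi$ be a bounded measurable function on $\mathbb T$. We say that $\Phi$ *averages to* $\bar\Phi$ if all but $o(1)$ of the volume is covered by disjoint cubes of side $M$, with $M(\eta^2+h)\to0$, on which the means of $\Phi-\bar\Phi_h$ tend to zero uniformly.

**Lemma 5.1.** *Suppose $\Phi$ averages to $\bar\Phi$, and $\nu$, viewed on $\mathbb T$, converges weakly to $\nu_\infty$. Then $\int u\,\Phi f_h\to\nu_\infty(\bar\Phi f)$ for continuous $f$.*

*Proof.* The uncovered set contributes $o(1)$ by Hölder's inequality. Replacing $u$ by its mean on each cube costs at most $CM\|\nabla u\|_*=o(1)$, by the Poincaré inequality and Lemma 3.2. The oscillation of $f_h$ on a cube is $o(1)$. Thus $\int u(\Phi-\bar\Phi_h)f_h\to0$. Viewed on $\mathbb T$, the densities $u$ are bounded in $L^{(d+1)/d}$ and converge as measures to $\nu_\infty$. They therefore converge weakly in that space. ∎

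**Proposition 5.2.** *There is $v_*>0$, depending only on $d$, with the following property. For every continuous vector field $v$ on $\mathbb T$ with $\sum_i|v_i|\le v_*$, there are grids, eventually of mesh at most $\eta$, for which $\eta^{-\kappa}b$ averages to $v$.*

*Proof.* Call a product of $d$ periodic subsets of $\mathbb R$, with all gaps at most $d^{-1/2}$, a *pattern*. To *fill* a box with a pattern, shrink the pattern by the factor $\eta$, anchor it at a corner, and keep the points in the box.

If space is partitioned into filled boxes with sides bounded below, the mesh is at most $\eta$ for small $\eta$. At distance more than $\eta$ from the boundary of a box, rounding agrees with rounding to its shrunken pattern. In each fixed box, therefore, $\eta^{-2}\psi$, $\eta^{-2}A$ and $\eta^{-4}\psi^2$ converge weakly to the corresponding period averages $\bar\psi$, $\bar A$ and $\bar F$ of the pattern.

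For $d\ge2$, a rectangular lattice with gaps $a_1,\dots,a_d$ has

$$\bar\psi=\frac1{24}\sum_ia_i^2,\qquad\bar A_{11}=\bar\psi+\frac{a_1^2}{24}.$$

The attainable pairs $(\bar\psi,\bar A_{11})$ thus contain an open set. For $d=1$, alternating gaps $a_1,a_2$ give

$$\bar\psi=\frac{a_1^3+a_2^3}{24(a_1+a_2)},\qquad\bar F=\frac{a_1^5+a_2^5}{320(a_1+a_2)}.$$

The scale-invariant ratio $\bar F/\bar\psi^2$ moves continuously from $9/5$ to $11/5$ as $a_2/a_1$ moves from $1$ to $2$. So the attainable pairs $(\bar\psi,\bar F)$ also contain an open set.

A *tile* is a cube of side $2\pi$, cut into finitely many slabs perpendicular to $e_1$, each filled with a pattern. Cover $\mathbb R^d$ by translates of one tile. Then $\bar\psi,\bar A,\bar F$ are periodic step functions of $x_1$.

Convolution with an integrable kernel turns bounded weak convergence of $2\pi$-periodic functions into uniform convergence. Each term of (3.6) and (3.7) has exactly one factor that is not a convolution. Also, $K_{ijl}*\bar\psi$ vanishes unless $i=j=l=1$, when it equals $\bar\Psi'$, with $\bar\Psi=G*\bar\psi$. The mean of $\eta^{-\kappa}b$ over the tile therefore tends to $\gamma e_1$, where

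$$\gamma=\begin{cases}\frac13\langle\bar F\bar\Psi'''\rangle-6\langle\bar\psi\bar\Psi\bar\Psi'\rangle,&d=1,\\ \langle\bar A_{11}\bar\Psi'\rangle,&d\ge2,\end{cases}$$

and brackets denote the mean over a period.

Evaluate these expressions when the relevant pair follows a small circle $(c_1+t\sin x_1,\ c_2+t\cos x_1)$ inside its open set. Then $\bar\Psi=2c_1+t\widehat G(e_1)\sin x_1$, and the cubic term has mean zero. We get $\gamma=-t^2\widehat G(e_1)/6$ for $d=1$ and $\gamma=t^2\widehat G(e_1)/2$ for $d\ge2$. A sufficiently close step approximation to the circle gives a tile with $\gamma\ne0$. Fix it and set $v_*=|\gamma|$. Permuting and reflecting coordinates gives tiles with limiting drifts $\pm v_*e_i$. A tile filled with a single lattice has limiting drift zero.

Finally, choose multiples $M$ of $2\pi$ with $M\to\infty$ and $M(\eta^2+h)\to0$. Cover $\mathbb T_h$ by cubes of side $M$, leaving margins of width between $M$ and $2M$, and fill the margins with a lattice. In each cube, evaluate $v_h$ at the center. For each $i$, assign a consecutive fraction $|v_i|/v_*+O(1/M)$ of the layers of tiles to the tile with drift $\operatorname{sign}(v_i)v_*e_i$. Use the tile with zero drift in the remaining layers.

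All but a fraction $O(M^{-1/2})$ of the tiles in a cube have only tiles of their own type within distance $\sqrt M$. On these tiles, $\eta^{-\kappa}b$ differs by $o(1)$ from its value in the periodic tiling, because the kernels are integrable. Its mean over the cube is therefore $v_h+o(1)$, uniformly. ∎

### 5.2. Proof of Theorem 1.3

Suppose that $t=E(\epsilon,h)/\delta(\epsilon,h)\to0$ along a sequence. Decrease $\epsilon$ so that $\delta$ is multiplied by $\sqrt t$. Since $E$ is nondecreasing in $\epsilon$, we still have $E/\delta\to0$, and now $\delta\to0$.

A cubic lattice with mesh in $[\epsilon/2,\epsilon]$ gives $E\ge\mu(\operatorname{dist}(\cdot,\Theta))\ge c\epsilon$ in the original units. Hence $\epsilon=o(\delta)$, which forces $h\to0$. By Theorem 1.2, $\nu=\mu_\Theta$ converges to $\mu$ for any choice of grids of mesh at most $\epsilon$.

Fix an integer $j\ge1$ and let $g(x)=\cos(jhx_1)$. By Lemma 2.1, $\varphi=h^{-2}(I-\mathcal P)g$ is $C_jh$-Lipschitz, and $\mu\varphi=0$. Invariance and Lemma 2.2 give

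$$|\nu\varphi|\le C_jE=o(\delta),\qquad\nu\varphi=h^{-2}R(g)+O\big(\eta^2(j+j^2h)\big). \tag{5.1}$$

After passing to a subsequence, the ratio of $\eta^\kappa/h$ to $\eta^2$ either tends to infinity or stays bounded.

In the first case $\delta\sim\eta^\kappa/h$. Take $j=1$ and the grids of Proposition 5.2 for $v=-v_*\sin(x_1)e_1$. By (3.1), (3.9) and Lemma 5.1,

$$\nu\varphi=\frac{\eta^\kappa}h\{v_*\,\mu(\sin^2x_1)+o(1)\}.$$

This contradicts (5.1).

In the second case $\delta=O(\eta^2)$. Fill the slabs where $g>0$ with a cubic lattice, and the other slabs with a cubic lattice of half the gap. Using unit cubes, we see that $\eta^{-2}A_{11}$ averages to a function $\bar\Phi$. It equals $4a$ where $\cos jx_1>0$ and $a$ elsewhere, for some $a>0$ independent of $j$. By (3.2), (3.8) and Lemma 5.1,

$$\liminf\eta^{-2}|\nu\varphi|\ge j^2\,\mu(\bar\Phi\cos jx_1)-C'j,$$

with $C'$ independent of $j$. The density of $\mu$ is continuous, so $\mu(\bar\Phi\cos jx_1)\to3a/\pi$ as $j\to\infty$. For a large fixed $j$ the right side is positive, again contradicting (5.1). ∎

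### 5.3. Proof of Theorem 1.4

Let $f$ be smooth on $\mathbb T$, and apply (3.3) to $g=f_h$, with $\nu$ invariant. Since $B(g)=R(g)+\nu(Q-I)g$,

$$0=R(g)+\nu(Q-I)g-\mathbf E[\tilde\beta D].$$

Up to errors bounded by $C_fh(\eta+h)e^{C|\xi|}$, we have $D=\nabla g(\theta)\cdot\xi$. To the same accuracy, $\tilde\beta=(\nabla U(\theta)\cdot\xi)_+$ for Metropolis and $\tilde\beta=\frac12\nabla U(\theta)\cdot\xi$ for Langevin. In both cases

$$\mathbf E[\tilde\beta D]=\tfrac12\nu(\nabla U\cdot\nabla g)+o(h^2).$$

Let $L_U=\frac12\Delta-\frac12\nabla U\cdot\nabla$ on the original torus. Dividing by $h^2$ and using (3.1) and (3.9), we obtain

$$\nu\big((L_Uf)_h\big)+\frac1h\int u\,b\cdot(\nabla f)_h\to0. \tag{5.2}$$

If $\eta^\kappa/h\to0$, every weak limit $\nu_\infty$ satisfies $\nu_\infty(L_Uf)=0$ for smooth $f$, and hence for $f\in C^2$. For smooth $\varphi$, the elliptic equation $L_Uf=\varphi-\mu\varphi$ has a $C^2$ solution. Thus $\nu_\infty=\mu$, proving the first assertion.

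For the second, first let $\lambda\propto e^{-U_\lambda}$ with $U_\lambda$ smooth. Choose $\Lambda$ so large that Proposition 5.2 applies to $v=\nabla(U-U_\lambda)/(2\Lambda)$, and use its grids with $\eta=(\Lambda h_n)^{1/\kappa}$. Their mesh in the original units is eventually below $\epsilon_n$. By (5.2) and Lemma 5.1, every weak limit satisfies

$$0=\nu_\infty(L_Uf+\Lambda v\cdot\nabla f)=\nu_\infty(L_{U_\lambda}f),$$

and so equals $\lambda$.

Thus the infimum of $W(\nu,\lambda)$ over grids of mesh at most $\epsilon_n$ tends to zero whenever $\lambda$ has a smooth positive density. Such measures are dense for $W$, and the triangle inequality extends the conclusion to every $\lambda$. ∎

## Appendix A: Additional proofs

### A.1. Proof of Lemma 2.1

Write $\mathcal P=Q-H$, where $Hf(x)=\mathbf E[\beta(x,x+\xi)(f(x+\xi)-f(x))]$. The function $x\mapsto\beta(x,x+z)$ is bounded by $Ch|z|$ and is $Ch^2|z|$-Lipschitz. Hence

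$$\begin{aligned}\|Hf\|_\infty&\le Ch\min\{\|f\|_\infty,\operatorname{Lip}f\},\\ \operatorname{Lip}(Hf)&\le C\min\{h^2\|f\|_\infty+h\operatorname{Lip}f,\ \ h^2\operatorname{Lip}f+h\|\nabla^2f\|_\infty\}.\end{aligned}\tag{A.1}$$

Together with $\operatorname{Lip}((I-Q)g)\le C\|\nabla^3g\|_\infty$, this proves the converse assertion.

For fixed $h$, the kernel $\mathcal P$ satisfies Doeblin's condition. So $g=h^2\sum_{n\ge0}\mathcal P^n\varphi$ is a bounded solution with $\mu g=0$. It is Lipschitz, because

$$g(x)\int_{\mathbb R^d}q_1(y-x)\alpha(x,y)\,dy=h^2\varphi(x)+\int_{\mathbb R^d}q_1(y-x)\alpha(x,y)g(y)\,dy$$

and $\alpha\ge e^{-\operatorname{osc}U}$. Put $g_1=Qg$ and $g_2=g-Qg=h^2\varphi-Hg$. The preceding bounds are uniform when $h$ is bounded away from zero, so it remains to treat small $h$.

The density of $\mu$ is bounded above and below, and $Q$ has spectral gap $1-e^{-h^2/2}$. Comparing Dirichlet forms gives

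$$h^2\mu(g\varphi)=\mu\big(g(I-\mathcal P)g\big)\ge c\int g(I-Q)g\ge c'h^2\mu(g^2).$$

Thus $\|g\|_{L^2}\le C$. Set

$$a_1=h^{-1}\|\nabla g_1\|_\infty+h^{-2}\|\nabla^2g_1\|_\infty,\qquad a_2=h^{-2}\|g_2\|_\infty+h^{-3}\operatorname{Lip}(g_2).$$

Applying (A.1) to $g_1$ and $g_2$ gives $a_2\le C(1+a_1)+Cha_2$. Hence $a_2\le C(1+a_1)$ for small $h$.

With $n=\lfloor\tau/h^2\rfloor$, write

$$g_1=Q^{n+1}g+\sum_{j=1}^nQ^jg_2.$$

On the original torus, $Q^{n+1}$ is the heat semigroup at a time at least $\tau$. The first term therefore contributes at most $C_\tau$ to $a_1$. For the sum, apply $\|\nabla Q^jf\|_\infty\le Cj^{-1/2}\|f\|_\infty$ to $g_2$ and to $\nabla g_2$. We obtain

$$a_1\le C_\tau+C\sqrt\tau\,a_2\le C_\tau+C\sqrt\tau\,(1+a_1).$$

Choosing $\tau$ small bounds $a_1$ and $a_2$. ∎

### A.2. Proof of Lemma 2.2

Normalize so that $\|\nabla g\|_\infty+\|\nabla^2g\|_\infty\le1$. Fix $x$, and write $\beta(y)=\beta(x,y)$, $q(y)=q_1(y-x)$ and $\tilde q(y)=q_2(y-x)$. All integrals here are over $\mathbb R^d$. Up to sign, the quantity to be bounded is

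$$\int q\,(\beta\circ r)(g\circ r-g)\,dy+\int w\,(\beta\circ r-\beta)\,dy,\qquad w=q\,(g-g(x)).$$

The function $\beta$ is $Ch$-Lipschitz and vanishes at $x$. The first integral is therefore

$$-\int q\beta\,\nabla\psi\cdot\nabla g\,dy+O(\eta^2h)=\int\psi\operatorname{div}(q\beta\nabla g)\,dy+O(\eta^2h)=O(\eta^2h).$$

For the second, note that $|w|+|\nabla w|\le C\tilde q$. Since $\beta$ is the positive part of a function with Hessian $O(h^2)$, the function $\beta+Ch^2|y-x|^2$ is convex. It thus suffices to prove $\int w(F\circ r-F)\,dy=O(\eta^2h)$ for convex $F$ with $|F|+|\nabla F|\le Ch(1+|y-x|^2)$.

Put $\ell=\sqrt d\,\eta$. The vector $-s(y)$ lies in the convex hull of the points $\pm\ell e_i$. By convexity, almost everywhere,

$$0\le F(r(y))-F(y)+\nabla\psi(y)\cdot\nabla F(y)\le\sum_i\{F(y+\ell e_i)+F(y-\ell e_i)-2F(y)\}.$$

Integrating the right side against $\tilde q$ and moving the differences onto $\tilde q$ gives $O(\eta^2h)$. The remaining term is

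$$-\int w\,\nabla\psi\cdot\nabla F\,dy=\int\psi\,\nabla w\cdot\nabla F\,dy+\int\psi w\,d(\Delta F).$$

Here $\Delta F$ is a positive measure with $\int\tilde q\,d(\Delta F)=\int F\Delta\tilde q\,dy=O(h)$. Both terms are therefore $O(\eta^2h)$. ∎
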